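# Blockwise Missingness without Complete Cases: A Percolation Threshold for Semiparametric Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Restricted Anova hierarchY (RAY) estimators of Xu, Testa, Lei and Roeder require a positive fraction of complete records. We ask whether conditional independence among the modalities can replace this requirement. Suppose that the modalities form a Markov random field on an $L\times L$ square or triangular lattice, that each is missing independently with probability $q$, and that the estimating function has bounded interaction order. We show that the semiparametric efficiency bound has a phase transition at the site percolation threshold $q_c$. For $q<q_c$, it is at most a constant times the full-data variance, uniformly over $L$, the state spaces and the strength of dependence. A closed-form variant of RAY achieves this with exact AI models, and its estimating equation is unbiased with arbitrary ones. For $q>q_c$, the worst-case ratio is $\exp(\Theta(L))$, even for a sum of Gaussian means with known covariance. On general graphs of degree $\Delta$, RAY itself stays within a constant factor of the full-data variance for $q$ up to order $1/\Delta$, and no estimator tolerates a larger order. For clique-additive targets and arbitrary designs, we find the exact worst-case ratio on chordal graphs, and we show that the number of modalities that must be measured together is the treewidth plus one.

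**Keywords:** Markov random fields; Non-monotone missingness; Percolation; Positivity; Prediction-powered inference; Semiparametric theory.

## 1 Introduction

Pre-trained models can recover information from incomplete records. Xu et al. (2025) showed how to do this for arbitrary non-monotone patterns, by combining one prediction per pattern with their RAY weights. Two features of their analysis prompt this paper. It rests on a positive fraction of complete cases, and it becomes exact in an example where two modalities are conditionally independent given a third (their Remark 3.4). When many modalities go missing independently, complete cases are exponentially rare. On the other hand, data with many modalities, such as measurements on a spatial grid, are often modeled through conditional independence. We ask when conditional independence can take the place of complete cases.

**Target parameter.** The full data are $Z=(X_0,X_1,\dots,X_M)\sim\mathscr P$. The block $X_0$ is always observed and may be empty, and the modalities take values in arbitrary measurable spaces. The target $\theta^\star$ solves $\mathbb E[\psi^F(Z,\theta^\star)]=0$. We write $\psi$ for a scalar linear combination of the coordinates of $\psi^F(Z,\theta^\star)$. The full-data influence function of any contrast of $\theta^\star$ has this form, and its variance is $\|\psi\|^2$.

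**Blockwise missing patterns.** A record reveals $(R,X_0,X_R)$, where $R\subseteq[M]=\{1,\dots,M\}$. Put

$$\pi_r=\mathbb P(R=r),\qquad \lambda_s=\mathbb P(R\supseteq s),\qquad A_r=\mathbb E[\,\cdot\mid X_0,X_r],\qquad \mathscr M=\sum_r\pi_rA_r .$$

The efficiency bound is

$$V^\star(\psi)=\inf\Big\{\sum_r\pi_r\|g_r\|^2:\ g_r=A_rg_r,\ \sum_r\pi_rg_r=\psi\Big\}, \tag{1}$$

with $\inf\emptyset=\infty$. When $\pi_{[M]}>0$, this equals $\langle\psi,\mathscr M^{-1}\psi\rangle$, the variance of the optimal estimating function (Robins et al., 1994; Tsiatis, 2006; Berrett, 2024). We have

$$\|\psi\|^2\le\frac{\|\psi\|^4}{\langle\psi,\mathscr M\psi\rangle}\le V^\star(\psi)\le\frac{\|\psi\|^2}{\pi_{[M]}} . \tag{2}$$

The middle inequality is Cauchy–Schwarz applied to $\|\psi\|^2=\sum_r\pi_r\langle g_r,A_r\psi\rangle$. The last one comes from the complete-case estimator.

Let $G$ be a graph on $[M]$. Two vertex sets *touch* if they intersect or are joined by an edge.

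**Assumption 1.1** (Missing mechanism, dependence and target).

(a) Missing completely at random: $R$ is independent of $Z$, and $\pi$ is known.

(b) Markov property: if $t$ and $t'$ do not touch, then $X_t$ and $X_{t'}$ are independent given $X_0$ and $X_{[M]\setminus(t\cup t')}$.

(c) Order $k$: $\psi$ is a finite sum of square-integrable functions, each depending only on $X_0$ and on a union of at most $k$ cliques of $G$.

Means and the scores of clique potentials have order 1. Covariances and the least-squares score for regressing one coordinate on any others have order 2. We assume no mixing, smoothness or nondegeneracy.

Our object of study is the worst-case cost of missingness,

$$\Gamma_k(G,\pi)=\sup\frac{V^\star(\psi)}{\|\psi\|^2},$$

where the supremum is over all laws and all centered $\psi\ne0$ satisfying Assumption 1.1. Under *independent missingness*, each modality is missing independently with probability $q\in(0,1)$. We then write $p=1-q$ and $\Gamma_k(G,q)$. In this case (2) gives only $\Gamma_k\le p^{-M}$.

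### 1.1 Related work

**Semiparametric theory and prediction-powered inference.** The closest work is Xu et al. (2025) and its revision, Xu et al. (2026). The revision gives conditions under which RAY is exactly efficient. Otherwise it bounds the efficiency gap through the dependence between modalities and the structure of the pattern set. It retains complete-pattern positivity (see its Remark 2). Berrett (2024) attains $V^\star$ in fixed dimension, under smoothness and with a complete sample comparable in size to the others. Zhao and Candès (2025) and Chen et al. (2025) calibrate each pattern against complete cases. In our regime the sample typically contains no complete case.

**Estimation with many missing entries.** Loh and Wainwright (2012) and Risebrow and Berrett (2026) study linear regression without relying on complete cases, with constants that depend on the eigenvalues of the covariance matrix. Hamilton et al. (2017) learn the graph of a nondegenerate finite-state Markov random field under random erasures. We compare with the full-data variance in every direction and allow arbitrary collinearity. Section 2 shows why this changes the problem.

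**Conditional independence and missing data.** Andersson and Perlman (1991) observed that conditional independence along a lattice of patterns makes Gaussian likelihood inference explicit. We use this principle nonparametrically, with a different random lattice for each record. Yang and Chen (2025) factor an imputation model over the connected components of the missing set, which also organize our analysis.

**Borrowed techniques.** The upper bound uses nested dissection (George, 1973) and the sprinkling device of percolation theory. The lower bound uses the brambles of Seymour and Thomas (1993) and a Gaussian version of replicated secret sharing with local multiplication (Maurer, 2006). Percolation also governs the loss tolerance of surface codes (Stace et al., 2009) and has been used for secure computation on planar graphs (Desmedt et al., 2012). Our flow construction is in the same spirit.

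### 1.2 Contributions

First, we locate the threshold on the $L\times L$ square and triangular lattices $G_L$. For every fixed $k\ge1$,

$$\Gamma_k(G_L,q)=\begin{cases}O(1), & q<q_c,\\ \exp(\Theta(L)), & q>q_c.\end{cases}$$

Here $q_c=1/2$ for the triangular lattice and $q_c\approx0.593$ for the square lattice. To our knowledge, no such transition was known for an efficiency bound, or for the Fisher information of a Gaussian graphical model.

Second, we achieve the bounded regime with explicit estimators that involve no composition of conditional expectations. RAY suffices for small $q$, but it can fail exponentially before $q_c$ is reached. A new member of the Inference for Blockwise Missingness (IBM) class, which we call IBM(Forest), works for every $q<q_c$.

Third, we bound $\Gamma_1$ on both sides for every graph and design. The bounds coincide on chordal graphs, and on every graph they determine the smallest usable record size.

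### 1.3 Organization and notation

Section 2 gives a motivating example, Section 3 presents the results, and Section 4 discusses their limits. Proofs are in Appendix A.

Norms and inner products are those of $L^2(\mathscr P)$. We write $R_j=\mathbb I(j\in R)$ and $t^c=[M]\setminus t$. The set of connected components of the subgraph induced on $t$ is $\mathcal C(t)$, and $\Delta\ge1$ bounds the degrees of $G$. The operator $\Pi_t=I-A_{t^c}$ is an orthogonal projection that increases with $t$. It extracts the part of a function that cannot be predicted when $t$ is missing.

## 2 Warm-up example: a sum of means

Let $X_1,\dots,X_M$ be standard Gaussian variables with common correlation $\rho$, as in Remark 3.3 of Xu et al. (2025). The target is the sum of their means, so $\psi=\sum_jX_j$. For nonempty $r$,

$$\frac{\|A_r\psi\|^2}{\|\psi\|^2}=\frac{|r|}{M}\cdot\frac{1+(M-1)\rho}{1+(|r|-1)\rho}.$$

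As $\rho\downarrow-1/(M-1)$, this tends to zero for every incomplete pattern. By (2), $V^\star(\psi)/\|\psi\|^2\to p^{-M}$. Each mean is easy to estimate separately, but the full-data estimator of the sum benefits from a cancellation that only complete cases reveal. Here $G$ is the complete graph.

If $G$ is a path, this cannot happen. For a Markov chain and an additive $\psi$, the martingale difference $A_{[j]}\psi-A_{[j-1]}\psi$ depends only on $(X_{j-1},X_j)$. Weighting each difference by its inverse probability of observation gives $V^\star(\psi)\le p^{-2}\|\psi\|^2$ for every $M$.

If $G$ is a cycle, cut it into three arcs and copy one of three equicorrelated variables along each arc. Since the arcs are connected and touch pairwise, this law is Markov on the cycle. As $\rho\downarrow-1/2$, a record is informative about the sum of the three means only if it meets every arc. What matters is therefore which connected sets are entirely missing.

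## 3 Inference without complete cases

Sections 3.1, 3.2 and 3.4 assume independent missingness. AI models are functions $\mathscr F_r$ of $(X_0,X_r)$ and $\theta$, with $\mathscr F_{[M]}=\psi^F$. They are *exact* if $\mathscr F_r=A_r\psi^F$.

### 3.1 RAY under sparse dependence

Our upper bounds under independent missingness use the dependence structure only through the following lemma.

**Lemma 3.1.** *Let $t_1,\dots,t_m$ be pairwise non-touching. Then the $\Pi_{t_i}$ commute, $I-\Pi_{\cup_it_i}=\prod_i(I-\Pi_{t_i})$, and any product of $k+1$ of them annihilates $\psi$. Consequently, for $\gamma\ge0$,*

$$\sum_i\|\Pi_{t_i}\psi\|^2\le k\|\psi\|^2,\qquad \sum_{J\subseteq[m]}\gamma^{|J|}\Big\|\prod_{i\in J}\Pi_{t_i}\psi\Big\|^2\le(1+\gamma)^k\|\psi\|^2 . \tag{3}$$

Since $\lambda_s=p^{|s|}$, the RAY random variables factorize:

$$\omega_r^{\rm RAY}=\sum_{s\supseteq r}(-1)^{|s|-|r|}\frac{\mathbb I(R\supseteq s)}{\lambda_s}=\prod_{j\in r}\frac{R_j}{p}\prod_{j\notin r}\Big(1-\frac{R_j}{p}\Big). \tag{4}$$

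Let $V_{\rm RAY}(\psi)$ be the variance of $\sum_r\omega_r^{\rm RAY}A_r\psi$.

**Theorem 3.2.** *If $\gamma=e(\Delta+1)q/p\le1/4$, then $V_{\rm RAY}(\psi)\le(1+\gamma)^k\|\psi\|^2$.*

By (2), RAY is then within a factor $(1+\gamma)^k$ of the efficiency bound, whatever the number of modalities and however strong their dependence.

*Remark 3.3.* RAY fails for $q>1/2$. Let $G$ be connected, let $X_0$ be empty, and let all modalities equal the same centered variable $\psi$. The RAY estimating function is $\psi\{1-\prod_j(1-R_j/p)\}$, so

$$V_{\rm RAY}(\psi)=\{1+(q/p)^M\}\|\psi\|^2 .$$

The square lattice has $q_c>1/2$ (van den Berg and Ermakov, 1996), so reaching its threshold requires other weights.

### 3.2 IBM(Forest) estimator

**Motivation.** Any fixed set that cuts a large lattice into large pieces is almost never fully observed. We therefore choose separators separately for each record, using most of its observed modalities. A few observed modalities are held back at random. Given the separators, each remaining modality then has a known chance of being observed, which permits exact bias correction.

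**Elimination trees.** An *elimination tree* for a connected set $K$ is a rooted tree on $K$ such that every edge of $G$ within $K$ joins a vertex to one of its ancestors. Its depth is the largest number of vertices on a path from the root to a leaf. Fix such a tree for every connected $K$, and let $h(n)$ be the largest depth among sets of size $n$.

Every $T\subseteq[M]$ now carries a forest, with one tree per component. A set $a\subseteq T$ is *ancestral* if it contains the ancestors of each of its elements. Its *frontier* $\mathrm{fr}(a)$ consists of the vertices of $T\setminus a$ whose ancestors all lie in $a$. Its *leaves* are its elements that have no child in $a$.

---

**Algorithm 1** IBM(Forest), with tuning parameter $q'\in(q,1]$ and $\eta=1-q/q'$

**Step 1:** For each record, let $T$ contain every missing modality and, independently with probability $(q'-q)/p$, each observed modality.

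**Step 2:** For each ancestral $a\subseteq T$, set

$$\omega_{T^c\cup a}=\prod_{j\in a}\frac{R_j}{\eta}\prod_{j\in\mathrm{fr}(a)}\Big(1-\frac{R_j}{\eta}\Big). \tag{5}$$

Set all other weights $\omega_r$ to zero.

**Step 3:** Solve $\sum_{i=1}^N\sum_r\omega_{i,r}\mathscr F_r(Z_i,\theta)=0$ for $\theta$.

---

The set $T$ is site percolation with density $q'$. Given $T$, its elements are observed independently with probability $\eta$.

**Proposition 3.4.** *The weights (5) satisfy $\omega_r=0$ unless $r\subseteq R$, $\sum_r\omega_r=1$, and $\mathbb E[\omega_r]=\mathbb I(r=[M])$. Hence, for arbitrary AI models,*

$$\mathbb E\Big[\sum_r\omega_r\mathscr F_r\,\Big|\,Z\Big]=\psi^F(Z,\theta).$$

Replacing $\omega_r$ by $\mathbb E[\omega_r\mid R]$ cannot increase the variance, and it gives a member of the class (17)–(18) of Xu et al. (2025). Let $V_{\rm Forest}(\psi)$ be the variance of $\sum_r\omega_rA_r\psi$. By the same averaging, $V^\star\le V_{\rm Forest}$.

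**Theorem 3.5.** *Let $\tau_n=\max_j\mathbb P(j\text{ lies in a component of }T\text{ of size }n)$. Then*

$$V_{\rm Forest}(\psi)\le\Big\{1+k(\Delta+1)\sum_{n\ge1}n\,\tau_n\,\eta^{-kh(n)}\Big\}\|\psi\|^2 . \tag{6}$$

Write $C$ for the factor in braces. The weights do not depend on $\psi$, so (6) also compares covariance matrices in the Loewner order. For a mean, the identity $\sum_r\omega_r=1$ makes the estimator a sample average. With exact models, its variance is then at most $C\|\psi\|^2/N$ for every $N$, including $N\ll1/\pi_{[M]}$.

*Remark 3.6* (Computation). With exact models, the proof shows that

$$\sum_r\omega_rA_r\psi=\sum_a\frac{\mathbb I(a\subseteq R)}{\eta^{|a|}}\sum_{b\subseteq\mathrm{leaves}(a)}(-1)^{|b|}A_{T^c\cup(a\setminus b)}\psi, \tag{7}$$

where only ancestral sets with at most $k$ leaves contribute. An ancestral set is determined by its leaves, so each record needs at most $(2M+1)^k$ model evaluations.

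*Remark 3.7* (Misspecification). For a vector of means, with $X_0$ empty, neither exact models nor an exact Markov property is needed. Let $\tilde\Sigma$ be the covariance matrix of a nondegenerate Gaussian Markov law. Suppose only that the true covariance satisfies $\kappa^{-1}\tilde\Sigma\preceq\Sigma\preceq\kappa\tilde\Sigma$, and use $\mathscr F_r=\tilde\Sigma_{\cdot r}\tilde\Sigma_{rr}^{-1}(X_r-\theta_r)$. Given $(R,T)$, the estimating function is linear in $X-\theta^\star$. Its covariance is therefore at most $\kappa$ times its covariance under the Gaussian law, and hence at most $\kappa^2C\Sigma$.

### 3.3 Arbitrary designs and a lower bound

A *bramble* is a nonempty family $\mathcal B$ of nonempty connected sets that touch pairwise, such as the three arcs in Section 2. Define

$$\lambda_{\mathcal B}=\mathbb P(R\cap B\ne\emptyset\text{ for every }B\in\mathcal B).$$

If $\mathcal B$ consists of the singletons of a clique $s$, then $\lambda_{\mathcal B}$ is the RAY almost-eigenvalue $\lambda_s$.

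**Theorem 3.8.** *Let $G$ and $\pi$ be arbitrary.*

*(a) For every bramble $\mathcal B$ and $\delta>0$, there are a nondegenerate Gaussian Markov law and a nonzero linear $\psi$ with $\langle\psi,\mathscr M\psi\rangle\le(\lambda_{\mathcal B}+\delta)\|\psi\|^2$. Hence $\Gamma_1(G,\pi)\ge1/\lambda_{\mathcal B}$.*

*(b) For every chordal graph $\bar G$ on $[M]$ containing $G$, we have $\Gamma_1(G,\pi)\le\max_s1/\lambda_s$, where $s$ ranges over the cliques of $\bar G$.*

The treewidth $\mathrm{tw}(G)$ is one less than the smallest clique number of a chordal graph containing $G$. Seymour and Thomas (1993) proved that $\mathrm{tw}(G)\ge m$ if and only if there is a bramble whose members cannot all be met by a set of at most $m$ vertices.

**Corollary 3.9.** *(a) If $G$ is chordal, then $\Gamma_1(G,\pi)=\max_s1/\lambda_s$, where $s$ ranges over the cliques of $G$.*

*(b) For any $G$, there is a design with $|R|\le m$ almost surely and $\Gamma_1(G,\pi)<\infty$ if and only if $m\ge\mathrm{tw}(G)+1$.*

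### 3.4 The percolation threshold

The square lattice has vertex set $\mathbb Z^2$ and edges in directions $(1,0)$ and $(0,1)$. The triangular lattice also has edges in direction $(1,1)$. For either lattice, let $G_L$ be the subgraph induced on $\{1,\dots,L\}^2$, and let $q_c$ be the critical probability for site percolation.

**Theorem 3.10.** *Fix $k\ge1$.*

*(a) If $q<q'<q_c$, there is $C=C(q,q',k)$ such that, for every $L$, every Markov law on $G_L$ and every centered $\psi$ of order $k$,*

$$V^\star(\psi)\le V_{\rm Forest}(\psi)\le C\|\psi\|^2 .$$

*Here the elimination trees are those of Appendix A.5. The same holds for all finite subgraphs of $\mathbb Z^d$ when $q<q'<q_c(\mathbb Z^d)$, with $C$ depending also on $d$.*

*(b) If $q>q_c$, there is $c=c(q)>0$ such that, for all large $L$,*

$$e^{cL}\le\Gamma_k(G_L,q)\le p^{-4kL}.$$

*The lower bound holds for a nondegenerate Gaussian law with at most 18 coordinates per modality and a sum $\psi$ of $L$ coordinates. For this pair, $\langle\psi,\mathscr M\psi\rangle\le e^{-cL}\|\psi\|^2$.*

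The transition persists in parametric models.

**Corollary 3.11.** *(a) Let $q<q_c$. In every regular parametric family of Markov laws on $G_L$ whose scores have order $k$, the Fisher information matrices satisfy $I_{\rm obs}\succeq I_{\rm full}/C$.*

*(b) Let $q>q_c$ and let $L$ be large. There are two Gaussian Markov laws with the same covariance whose values of a sum of means differ by one standard deviation of that sum, while the Kullback–Leibler divergence between their samples of $N$ incomplete records is at most $Ne^{-cL}/2$.*

Part (a) bounds the largest fraction of missing information, which governs the local rate of the EM algorithm (Dempster et al., 1977), by $1-1/C$. In part (b), a bounded number of complete records would detect the difference, whereas any test needs exponentially many incomplete ones.

*Remark 3.12.* The order $1/\Delta$ in Theorem 3.2 is optimal among all estimators. Replace each site of the triangular $G_L$ by a clique of size $m$, and join the cliques of adjacent sites completely. We may take $\Delta=7m-1$. The connected sets whose projections meet all four sides form a bramble, since any two such projections intersect. If $q\ge5/(\Delta+1)$, a site contains a missing modality with probability $1-p^m\ge1-e^{-5/7}>1/2$. The crossing estimate (11) and Theorem 3.8 then give $\Gamma_1\ge e^{cL}$ for large $L$.

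## 4 Discussion

On the two planar lattices, conditional independence replaces complete cases when the missing sites are subcritical, and it cannot do so in general when they are supercritical. The supercritical examples are necessarily ill-conditioned. For a linear target and a covariance matrix with condition number $\kappa$, weighting each modality by $R_j/p$ loses a factor of at most $1+\kappa q/p$. The threshold thus determines when collinearity can make missingness arbitrarily costly.

The constant in Theorem 3.10(a) is not optimized and becomes very large near $q_c$. Apart from Remark 3.7, our variance bounds assume exact AI models, although unbiasedness does not. We also leave two questions open: the behavior at $q=q_c$, and the location of the threshold on $\mathbb Z^d$ for $d\ge3$. In higher dimensions, crossing paths need not meet, so percolation alone does not supply a bramble.

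# Appendix

## A Technical details

### A.1 Proof of Lemma 3.1

*Proof.* Let $t,t'$ be non-touching. The function $A_{t'^c}f$ does not depend on $X_{t'}$, so Assumption 1.1(b) gives $A_{t^c}A_{t'^c}=A_{(t\cup t')^c}$. Symmetry gives commutation, and induction gives the product formula.

A clique meets at most one of the $t_i$. Hence, among any $k+1$ of these sets, one is disjoint from the modalities on which a given summand of $\psi$ depends. The corresponding projection annihilates that summand, and by commutation so does the product.

Put $\psi^J=\prod_{i\in J}\Pi_{t_i}\prod_{i\notin J}(I-\Pi_{t_i})\psi$. These functions are orthogonal, sum to $\psi$, and vanish when $|J|>k$. The two left-hand sides of (3) equal $\sum_J|J|\,\|\psi^J\|^2$ and $\sum_J(1+\gamma)^{|J|}\|\psi^J\|^2$, which proves both inequalities. □

### A.2 Proof of Theorem 3.2

*Proof.* The variables $\xi_j=1-R_j/p$ are independent, with mean zero and variance $q/p$. Expanding (4) in them gives

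$$\sum_r\omega_r^{\rm RAY}A_r=\sum_s\Big(\prod_{j\in s}\xi_j\Big)D_s,\qquad D_s=\sum_{t\subseteq s}(-1)^{|s|-|t|}(I-\Pi_t).$$

Therefore $V_{\rm RAY}(\psi)=\sum_s(q/p)^{|s|}\|D_s\psi\|^2$.

By Lemma 3.1, $D_s=\prod_{K\in\mathcal C(s)}D_K$, and operators belonging to different components commute. For nonempty $K$, the identity terms in $D_K$ cancel. Thus $D_K$ is the difference of two sums of $2^{|K|-1}$ projections $\Pi_t$ with $t\subseteq K$. It follows that $D_K=D_K\Pi_K$ and $\|D_K\|\le2^{|K|-1}$, so

$$\|D_s\psi\|^2\le4^{|s|-|\mathcal C(s)|}\Big\|\prod_{K\in\mathcal C(s)}\Pi_K\psi\Big\|^2 .$$

Let $S$ contain each vertex independently with probability $u=1/(\Delta+1)$. Since $s$ has at most $\Delta|s|$ outside neighbors,

$$\mathbb P\{\mathcal C(s)\subseteq\mathcal C(S)\}\ge\{u(1-u)^\Delta\}^{|s|}\ge\{e(\Delta+1)\}^{-|s|}.$$

Also, $4\gamma\le1$ implies $\gamma^{|s|}4^{|s|-|\mathcal C(s)|}\le\gamma^{|\mathcal C(s)|}$. Combining these bounds and applying (3) to the components of $S$,

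$$V_{\rm RAY}(\psi)\le\mathbb E\sum_{\mathcal J\subseteq\mathcal C(S)}\gamma^{|\mathcal J|}\Big\|\prod_{K\in\mathcal J}\Pi_K\psi\Big\|^2\le(1+\gamma)^k\|\psi\|^2 .\qquad\square$$

### A.3 Proof of Proposition 3.4 and Theorem 3.5

*Proof of Proposition 3.4.* We have $T^c\subseteq R$, and (5) vanishes unless $a\subseteq R$. Given $T$, the factors $R_j/\eta$ for $j\in T$ are independent with mean one. The conditional mean of (5) is therefore $\mathbb I(\mathrm{fr}(a)=\emptyset)=\mathbb I(a=T)$.

For ancestral $a$ and real numbers $y_j$,

$$\sum_{\text{ancestral }a'\supseteq a}\ \prod_{j\in a'}y_j\prod_{j\in\mathrm{fr}(a')}(1-y_j)=\prod_{j\in a}y_j . \tag{8}$$

To see this, first take $y_j\in[0,1]$ and mark each $j$ independently with probability $y_j$. The summand is the probability that $a'$ is the largest ancestral set of marked vertices. That set contains $a$ exactly when all of $a$ is marked. Both sides are polynomials, so (8) holds for all real $y_j$. Taking $a=\emptyset$ and $y_j=R_j/\eta$ gives $\sum_r\omega_r=1$. □

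*Proof of Theorem 3.5.*

**(a) An orthogonal decomposition.** Condition on $T$. For $j\in T$, let $T_j$ consist of $j$ and its descendants. Any two of these sets are nested or non-touching, so the projections $\Pi_{T_j}$ commute. For $a\subseteq T$, define

$$\psi_a=\prod_{j\in a}\Pi_{T_j}\prod_{j\in T\setminus a}(I-\Pi_{T_j})\,\psi .$$

These functions are orthogonal and sum to $\psi$. If $i$ is an ancestor of $j$, then $\Pi_{T_j}(I-\Pi_{T_i})=0$. Hence $\psi_a=0$ unless $a$ is ancestral. The sets $T_j$ indexed by the leaves of $a$ are pairwise non-touching, so Lemma 3.1 also gives $\psi_a=0$ when $a$ has more than $k$ leaves.

For ancestral $a'$, the set $T\setminus a'$ is the union of the pairwise non-touching sets $T_j$ with $j\in\mathrm{fr}(a')$. An ancestral set avoids $\mathrm{fr}(a')$ exactly when it is contained in $a'$. Therefore

$$A_{T^c\cup a'}\psi=\prod_{j\in\mathrm{fr}(a')}(I-\Pi_{T_j})\,\psi=\sum_{a\subseteq a'}\psi_a . \tag{9}$$

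Together, (8) and (9) give

$$\sum_r\omega_rA_r\psi=\sum_a\mathbb I(a\subseteq R)\,\eta^{-|a|}\psi_a .$$

By (9), the inner sum in (7) retains only those ancestral subsets of $a$ that contain every leaf of $a$. It therefore equals $\psi_a$, which proves (7).

**(b) The conditional variance.** Since $(R,T)$ is independent of $Z$ and the $\psi_a$ are orthogonal, the second moment given $T$ is $\sum_a\eta^{-|a|}\|\psi_a\|^2$.

Let $a\ne\emptyset$ have at most $k$ leaves, and let $K$ be a deepest component that it meets. Then $|a|\le k\,\mathrm{depth}(K)$. An ancestral set meets a component $K$ exactly when it contains the root of $K$, so $\sum_{a\cap K\ne\emptyset}\|\psi_a\|^2=\|\Pi_K\psi\|^2$. Averaging over $T$, with $w(K)=\mathbb P\{K\in\mathcal C(T)\}$, we obtain

$$V_{\rm Forest}(\psi)\le\|\psi\|^2+\sum_Kw(K)\big(\eta^{-k\,\mathrm{depth}(K)}-1\big)\|\Pi_K\psi\|^2 . \tag{10}$$

**(c) Packing the components.** We use the standard random-ordering construction of an independent set. Fix $n$ with $\tau_n>0$. Give each $K$ with $|K|=n$ and $w(K)>0$ an independent exponential clock of rate $w(K)$. Keep $K$ if its clock rings before that of every other such set touching it. The kept sets are pairwise non-touching.

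Every set touching $K$, including $K$ itself, contains one of the at most $(\Delta+1)n$ vertices in or adjacent to $K$. The total rate of these sets is thus at most $(\Delta+1)n\tau_n$. Hence $K$ is kept with probability at least $w(K)/\{(\Delta+1)n\tau_n\}$. Applying the first inequality of (3) to the kept sets and taking expectations,

$$\sum_{|K|=n}w(K)\|\Pi_K\psi\|^2\le k(\Delta+1)n\tau_n\|\psi\|^2 .$$

Substituting into (10) proves (6). □

### A.4 Proof of Theorem 3.8 and Corollary 3.9

Give each vertex finitely many real coordinates, and take $X_0$ empty. A quadratic form in these coordinates is *local* if each of its terms involves one vertex or two adjacent vertices.

**Lemma A.1.** *Let $\Phi\ge0$ and $\Psi$ be local quadratic forms. Let $\sigma\ne0$ be a linear functional with $\Psi=\sigma^2$ on the subspace $U=\{\Phi=0\}$. Call $t\subseteq[M]$ hiding if some $u_t\in U$ vanishes outside $t$ and has $\sigma(u_t)=1$. Then, for every $\delta>0$, there is a nondegenerate centered Gaussian Markov law under which $\psi=\sigma(X)$ satisfies*

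$$\langle\psi,\mathscr M\psi\rangle\le\{\mathbb P(R^c\text{ is not hiding})+\delta\}\,\|\psi\|^2 .$$

*Proof.* Choose $\epsilon>0$ with $\epsilon|u_t|^2\le\delta$ for all hiding $t$. The unit vectors with $\Psi(x)-\sigma(x)^2+\epsilon\le0$ form a compact set disjoint from $U$, on which $\Phi$ is bounded away from zero. Hence, for large $\Lambda$, the local form

$$\Theta(x)=\Psi(x)+\epsilon|x|^2+\Lambda\Phi(x)$$

satisfies $\Theta(x)>\sigma(x)^2$ for all $x\ne0$.

Let $X$ have density proportional to $e^{-\Theta(x)/2}$. Locality gives the Markov property. Given $X_{t^c}$, the precision form of $X_t$ is the restriction of $\Theta$ to the coordinates in $t$. Therefore

$$\|\Pi_t\psi\|^2=\max\{\sigma(x)^2/\Theta(x):\ x\ne0\text{ vanishes outside }t\}.$$

Taking $t=[M]$ gives $\|\psi\|^2\le1$. For hiding $t$, taking $x=u_t$ gives $\|\Pi_t\psi\|^2\ge1/(1+\delta)$. Thus $\|A_{t^c}\psi\|^2\le\delta\|\psi\|^2$ for every hiding $t$. Since $\langle\psi,\mathscr M\psi\rangle=\sum_r\pi_r\|A_r\psi\|^2$, the claim follows. □

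*Proof of Theorem 3.8(a).* Give vertex $j$ a coordinate $x_{j,B}$ for each $B\in\mathcal B$. Let $\Phi$ be the sum of $(x_{i,B}-x_{j,B})^2$ over all $B$ and all edges $ij$ within $B$. Since $B$ is connected, on $U$ the coordinates $x_{j,B}$ with $j\in B$ share a common value $z_B$.

Choose $j(B)\in B$ and put $\sigma=\sum_Bx_{j(B),B}$. For each ordered pair $(B,B')$, choose $i\in B$ and $j\in B'$ that are equal or adjacent. Let $\Psi$ be the sum of the resulting products $x_{i,B}x_{j,B'}$. Then $\Psi$ is local, and $\Psi=(\sum_Bz_B)^2=\sigma^2$ on $U$.

Every $t$ containing some $B$ is hiding: set $x_{j,B}=1$ for $j\in B$, and set all other coordinates to zero. Lemma A.1 and (2) finish the proof. □

*Proof of Theorem 3.8(b).* We may assume that $\lambda_s>0$ for every clique $s$ of $\bar G$. By chordality, we can number the vertices so that $j$ and its lower-numbered neighbors in $\bar G$ form a clique $s_j$.

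The set $s_j\setminus\{j\}$ separates $j$ from the rest of $[j-1]$. Otherwise, a shortest path from $j$ to the rest of $[j-1]$ that avoids this set would have interior vertices, all larger than $j$. The two path neighbors of its largest vertex would be adjacent, contradicting minimality. Hence $X_j$ is independent of $X_{[j-1]\setminus s_j}$ given $(X_0,X_{s_j\setminus\{j\}})$.

We show by downward induction that $A_{[j]}\psi$ is a sum of functions, each depending on $X_0$ and a clique of $\bar G$ within $[j]$. This holds for $j=M$. The operator $A_{[j-1]}$ fixes the summands that do not involve $j$. The other summands are functions of $(X_0,X_{s_j})$, and it maps them to functions of $(X_0,X_{s_j\setminus\{j\}})$. This completes the induction. It also shows that $d_j=A_{[j]}\psi-A_{[j-1]}\psi$ depends only on $(X_0,X_{s_j})$.

Put $d_0=A_\emptyset\psi$ and $s_0=\emptyset$. The $d_j$ are orthogonal and sum to $\psi$. The functions $g_r=\sum_j\mathbb I(s_j\subseteq r)d_j/\lambda_{s_j}$ are feasible in (1), with value $\sum_j\|d_j\|^2/\lambda_{s_j}\le\|\psi\|^2\max_j1/\lambda_{s_j}$. □

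*Proof of Corollary 3.9.* For (a), take $\bar G=G$ in the upper bound and the singletons of a clique in the lower bound. For (b), if $m\le\mathrm{tw}(G)$, the Seymour–Thomas theorem supplies a bramble with $\lambda_{\mathcal B}=0$. If $m>\mathrm{tw}(G)$, let $R$ be uniform over the maximal cliques of a chordal supergraph with clique number $\mathrm{tw}(G)+1$. □

### A.5 Proof of Theorem 3.10 and Corollary 3.11

We use two published facts about site percolation. The *matching lattice* of the square lattice is obtained by adding both diagonals to every face. The triangular lattice is its own matching lattice.

(P1) On $\mathbb Z^d$, the triangular lattice and the matching lattice of $\mathbb Z^2$, at any subcritical density, the cluster of a given site has at least $n$ sites with probability at most $C_0e^{-c_0n}$, for some $C_0,c_0>0$ (Menshikov, 1986; Aizenman and Barsky, 1987; in this form, Antunović and Veselić, 2008).

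(P2) For the square and triangular lattices, the critical probabilities of the lattice and its matching lattice sum to one. If a subset of the box contains no path joining two given opposite sides, then its complement contains a matching-lattice path joining the other two (Russo, 1981; Kesten, 1982).

*Proof of Theorem 3.10(a).* An elimination tree for $K$ can be built from any nonempty $W\subseteq K$. Arrange $W$ in a chain from the root, and attach elimination trees for the components of $K\setminus W$ below its last vertex. A single chain through $K$ is always an elimination tree.

Let $K$ be a connected set of $n$ sites in $\mathbb Z^d$, or in the triangular lattice with $d=2$. Put $\ell=\lceil n^{1/(d+1)}\rceil$. For some residue modulo $\ell$, at most $dn/\ell$ sites of $K$ have a coordinate with that residue. Removing them leaves components with at most $(\ell-1)^d$ sites, which we arrange in chains. This gives

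$$h(n)\le dn/\ell+(\ell-1)^d\le(d+1)\,n^{d/(d+1)}.$$

Since $q'<q_c$, (P1) gives $\tau_n\le C_0e^{-c_0n}$ on every finite subgraph. The factor $\eta^{-kh(n)}$ grows subexponentially, so the series in (6) is bounded independently of the subgraph. □

*Proof of Theorem 3.10(b).*

**(a) Upper bound.** Removing the middle row and column of the box deletes at most $2L$ sites and leaves rectangles with sides at most $L/2$. Recursion gives an elimination tree of depth at most $4L$. Take $q'=1$, so that $T=[M]$ and $\eta=p$. Then (10) gives $V^\star(\psi)\le p^{-4kL}\|\psi\|^2$.

**(b) Crossings.** Call a connected set a *cross* if it meets all four sides of the box. By planarity, a left–right path and a bottom–top path intersect, so their union is a cross. By (P2), if $R^c$ contains no cross, then $R$ contains a matching-lattice path of at least $L$ sites that starts on the left or bottom side. Since $p<1-q_c$, the set $R$ is subcritical in the matching lattice. By (P1),

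$$\mathbb P(R^c\text{ contains no cross})\le2LC_0e^{-c_0L}. \tag{11}$$

The crosses form a bramble, so Theorem 3.8 already gives the exponential lower bound. It remains to achieve it with modalities of bounded dimension.

**(c) Three flows.** Orient the edges in directions $(1,0)$, $(0,1)$ and $(1,1)$. A *flow* $\mathsf a$ from one side to another consists of real edge values $\mathsf a_{vw}$, sources $\mathsf a_v^+$ on the first side and sinks $\mathsf a_v^-$ on the second, such that

$$\mathsf a_v^++\sum_{u\to v}\mathsf a_{uv}=\mathsf a_v^-+\sum_{v\to w}\mathsf a_{vw}\qquad\text{for every }v. \tag{12}$$

Absent edges, sources and sinks count as zero. The total source equals the total sink, and we call this number the *strength*.

We use a flow $\mathsf a$ from left to right, a flow $\mathsf m$ from right to bottom, and a flow $\mathsf b$ from bottom to top. For each flow, every vertex stores its source and sink, if any, and its own copy of the value on each incident edge. This takes at most 18 coordinates per vertex. Let $\Phi$ be the sum of the squared violations of the following local constraints:

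- the two copies of each edge value agree;
- each of the three flows satisfies (12);
- $\mathsf a_v^-=\mathsf m_v^+$ on the right side, and $\mathsf m_v^-=\mathsf b_v^+$ on the bottom side.

Let $\sigma=\sum_v\mathsf a_v^+$, a sum of $L$ coordinates. On $U=\{\Phi=0\}$, all three flows have strength $\sigma$.

Every set containing a cross is hiding. Indeed, choose vertices $v_1,v_2,v_3,v_4$ of the cross on the left, right, bottom and top sides. Route unit flows within the cross from $v_1$ to $v_2$, from $v_2$ to $v_3$, and from $v_3$ to $v_4$.

**(d) A local formula for $\sigma^2$.** We express $\sigma^2$ as the discrete intersection number of $\mathsf a$ and $\mathsf b$. Work on $U$. Let $e(v)$ be the amount that $\mathsf a$ sends from $v$ to the next column, or the sink $\mathsf a_v^-$ if $v$ is in the last column. For the site in column $i$ and row $j$, put

$$\phi(i,j)=\sum_{j'\le j}e(i,j').$$

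Summing (12) over the first $i$ columns gives $\phi(i,L)=\sigma$. Summing it over $\{i\}\times\{1,\dots,j\}$, for $i\ge2$, gives

$$\phi(i,j)-\phi(i-1,j)=-\mathsf a_{(i,j),(i,j+1)}-\mathsf a_{(i-1,j),(i,j+1)} . \tag{13}$$

Along every edge $v\to w$, the difference $\phi(w)-\phi(v)$ is therefore a linear function $\ell_{vw}$ of the coordinates stored at $v$ and $w$:

- On a vertical edge, it is $e(w)$.
- On a horizontal edge, it is the right-hand side of (13).
- On the diagonal edge from $(i-1,j)$ to $w=(i,j+1)$, it is the right-hand side of (13) plus $e(w)$, all of which is stored at $w$.

Now multiply the conservation law for $\mathsf b$ at $v$ by $\phi(v)$ and sum over $v$. Since $\phi=\sigma$ on the top side and $\phi=e$ on the bottom side,

$$\sigma^2=\sum_v\mathsf b_v^-\phi(v)=\sum_v\mathsf b_v^+e(v)+\sum_{v\to w}\mathsf b_{vw}\,\ell_{vw}.$$

Read in the stored coordinates, the right-hand side defines a local quadratic form $\Psi$ on the whole space, and $\Psi=\sigma^2$ on $U$. Lemma A.1 with $\delta=e^{-c_0L}$, together with (11), gives

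$$\langle\psi,\mathscr M\psi\rangle\le(2LC_0+1)e^{-c_0L}\|\psi\|^2 .$$

Take $c=c_0/2$ and $L$ large, and apply (2). □

*Proof of Corollary 3.11.* For (a), let $\psi$ be a linear combination of the full-data scores. The corresponding observed-data score is $A_R\psi$, and its variance is $\langle\psi,\mathscr M\psi\rangle$. By (2) and Theorem 3.10(a), this is at least $\|\psi\|^2/C$.

For (b), take the Gaussian law of Theorem 3.10(b), with covariance $\Sigma$ and $\psi=z^TX$. Shift its mean by $\mu=\Sigma z/\|\psi\|$. This changes $\mathbb E[z^TX]$ by $\|\psi\|$. The divergence for one record is

$$\frac12\sum_r\pi_r\,\mu_r^T\Sigma_{rr}^{-1}\mu_r=\frac{\langle\psi,\mathscr M\psi\rangle}{2\|\psi\|^2}\le\frac{e^{-cL}}{2},$$

and divergences add over independent records. □
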